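# A note on where Bass model parameters can be learned quickly

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the model of Bass (1969), a new product spreads through a market of $m$ customers at a speed set by an innovation coefficient $\alpha$ and an imitation coefficient $\beta$. Zhang, Ahn and Uichanco (2022a) state that, after a change of variables, maximum likelihood recovers $\theta=(\alpha,\beta)$ from $n$ adoptions with mean squared error $O(1/n)$. Their constant may depend on $\theta$ but not on $m$.

We determine the sets of parameters on which any method can meet such a guarantee. Throughout, $m$ is known and $\theta$ lies in a compact rectangle of positive values.

1. For $0<h\le1$, one estimator can have error $O(n^{-h})$ after $n$ adoptions, uniformly in $m$, at every point of a set $S$ exactly when $S$ is an increasing union of $h$-Hölder graphs $\beta=g(\alpha)$. The rate $1/n$ is therefore confined to countably many Lipschitz curves (Theorem 1).
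2. With exponential price response, real prices and a fixed horizon, the same sets govern pricing. For $0<\rho<2/3$, regret $O(m^\rho)$ is attainable at every point of $S$ exactly when $S$ has this form with $h=(2-3\rho)/(2-\rho)$. The largest Hausdorff dimension of such a set is $(2+\rho)/(2-\rho)$ (Theorem 2).
3. In that pricing model, attaining this regret uniformly on a whole graph forces regret of order at least $(m^2\ln m)^{1/3}$ at every other interior parameter. We find the exact constant and a policy that attains it (Theorem 3).

## 2 The model

Fix $\Theta=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\subset(0,\infty)^2$ with nonempty interior. Let $D_t$ count the adoptions up to time $t$, with $D_0=0$. Let $t_j$ be the $j$th adoption time, with $t_0=0$. At price $r_t$, adoptions have intensity
$$\lambda_t=\xi(D_{t-})\,x(r_t),\qquad \xi(j)=(m-j)(\alpha+\beta j/m),$$
where $x>0$ is known.

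A policy chooses $r_t$ predictably from the history and an independent random seed $U$. It may depend on $m$ but not on $\theta$. We assume that $x(r_t)$ stays in a compact subset of $(0,\infty)$, which may depend arbitrarily on $m$.

The process can be built from independent exponential variables $Y_j$ with rates $\xi(j)$ by solving $\int_{t_j}^{t_{j+1}}x(r_s)\,ds=Y_j$. Under every policy, the history up to $t_n$ together with $U$ is therefore equivalent to $(U,Z_0,\dots,Z_{n-1})$, where the variables
$$Z_j=(m-j)Y_j$$
are independent exponentials with rates $q_j=\alpha+\beta j/m$. An *estimator* assigns a function $\hat\theta_n$ of these data to each pair $n\le m$.

For two parameters $\theta,\tilde\theta$, we always write
$$a=|\alpha-\tilde\alpha|,\qquad b=|\beta-\tilde\beta|.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Theta$ and, in Section 4, the horizon.

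The Kullback–Leibler divergence between the two laws of $Z_j$ is at most $C(a+bj/m)^2$. The Bretagnolle–Huber inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ thus gives
$$\mathbb P_\theta(A)+\mathbb P_{\tilde\theta}(A^c)\ge\tfrac12\exp\{-C(na^2+n^3b^2/m^2)\}\tag{1}$$
for every event $A$ determined by $(U,Z_0,\dots,Z_{n-1})$.

We also use Bernstein's inequality. If the $E_j$ are independent standard exponentials, then
$$\mathbb P\Big(\Big|\sum_j v_j(E_j-1)\Big|>z\Big)\le2\exp\Big\{-\frac{z^2}{2(\sum_jv_j^2+z\max_j|v_j|)}\Big\}.\tag{2}$$

## 3 Estimation

Agrawal, Yin and Zeevi (2021, Lemma E.3) give a lower bound of order $m^2/n^3$ on the squared error for $\beta$. Baek et al. (2021) prove a related bound for unbiased estimators of the market size. Bounds of these kinds leave room for faster rates at particular parameters. In regular one-parameter models, such points of superefficiency form a null set (Le Cam, 1953) and even a countable set (Vovk, 2009). Here they can fill curves and fractals.

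Call $S\subset\Theta$ **$h$-thin** if it is the union of sets $S_1\subset S_2\subset\cdots$ such that, for some finite constants $L_k$,
$$b\le L_k\,a^h\qquad\text{for all }\theta,\tilde\theta\in S_k.$$

Each $S_k$ is covered by $O(\delta^{h-2})$ squares of side $\delta$, so an $h$-thin set has Hausdorff dimension at most $2-h$. For $h=1$, a horizontal segment attains this value. For $h<1$, the Weierstrass function $\sum_i2^{-hi}\cos(2\pi2^i\alpha)$ is $h$-Hölder and its graph has dimension $2-h$ (Shen, 2018). A rescaled period of this graph fits in $\Theta$.

**Theorem 1.** *Fix any policy, $0<h\le1$ and $S\subset\Theta$. There is an estimator with*
$$\sup_{1\le n\le m<\infty}n^h\,\mathbb E_\theta|\hat\theta_n-\theta|^2<\infty\qquad\text{for every }\theta\in S$$
*if and only if $S$ is $h$-thin. In that case, one $\Theta$-valued estimator satisfies both*
$$\mathbb E_\theta|\hat\theta_n-\theta|^2\le C_\theta\min\{n^{-h},m^2/n^3\}\qquad(\theta\in S),\tag{3}$$
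$$\mathbb E_\theta|\hat\theta_n-\theta|^2\le Cm^2\ln(2n)/n^3\qquad(\theta\in\Theta),\tag{4}$$
*where $C_\theta$ is bounded on each $S_k$.*

*Proof. Necessity.* Let $S_k$ consist of the points of $S$ at which the supremum is at most $k$, and take $\theta,\tilde\theta\in S_k$. Apply (1) to $A=\{|\hat\beta_n-\beta|\ge b/2\}$, noting that $|\hat\beta_n-\tilde\beta|\ge b/2$ on $A^c$. Letting $m\to\infty$ gives
$$b^2\le16k\,n^{-h}e^{Cna^2}\qquad\text{for every }n.$$
If $a=0$, this forces $b=0$. Otherwise the choice $n=\lceil a^{-2}\rceil$ gives $b^2\le Ck\,a^{2h}$.

*Sufficiency.* We combine Hodges's idea of favoring a set until the data contradict it (see Le Cam, 1953) with a nested selection rule in the spirit of Lepski (1990). After reindexing and taking closures, assume that $L_k=k$ and that each $S_k$ is compact, possibly empty. For $n\le2$, including $n=0$, all estimators below return a fixed point of $\Theta$.

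For $n\ge3$, let $I_1$ and $I_2$ be the first and last $\lfloor n/3\rfloor$ indices in $\{0,\dots,n-1\}$. Let $\bar Z_i$ be the average of $Z_j$ over $I_i$, and put
$$M_i(\theta)=\mathbb E_\theta\bar Z_i,\qquad \Gamma_n(\theta)=\sqrt n\max_{i=1,2}|\bar Z_i-M_i(\theta)|.$$
By (2),
$$\mathbb P_\theta(\Gamma_n(\theta)>z)\le4\exp\{-cz^2/(1+z/\sqrt n)\}.\tag{5}$$
Hence each moment of $\Gamma_n(\theta)$ is uniformly bounded. We can also choose $k_n=\lceil C\sqrt{\ln n}\rceil$ so that $\mathbb P_\theta(\Gamma_n(\theta)>k_n)\le4/n$.

Since $1/\tilde q_j-1/q_j=(q_j-\tilde q_j)/(q_j\tilde q_j)$, we have
$$M_i(\tilde\theta)-M_i(\theta)=\omega_i\{\alpha-\tilde\alpha+(\beta-\tilde\beta)u_i\},$$
where $\omega_i\ge c$ and $u_i$ is a weighted average of $j/m$ over $I_i$. These averages satisfy $0\le u_1\le n/m$ and $u_2-u_1\ge n/(3m)$. Solving the two equations gives
$$a+\frac nm\,b\le\frac C{\sqrt n}\{\Gamma_n(\theta)+\Gamma_n(\tilde\theta)\}.\tag{6}$$

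Let $\bar\theta_n=(\bar\alpha_n,\bar\beta_n)$ minimize $\Gamma_n$ over $\Theta$, with all ties broken lexicographically. By (6),
$$\mathbb E_\theta(\bar\alpha_n-\alpha)^2\le C/n,\qquad\mathbb E_\theta|\bar\theta_n-\theta|^2\le Cm^2/n^3.\tag{7}$$

Now find the smallest $k\le k_n$ for which $\min_{S_k}\Gamma_n\le k$, and let $\hat\theta_n$ minimize $\Gamma_n$ over that $S_k$. If there is no such $k$, set $\hat\theta_n=\bar\theta_n$. In either case $\Gamma_n(\hat\theta_n)\le\max\{k_n,\Gamma_n(\theta)\}$, so (6) proves (4).

Suppose that $\theta\in S_\ell$, and let $\nu=\max\{\ell,\lceil\Gamma_n(\theta)\rceil\}$. If $\nu\le k_n$, the search stops at or before $\nu$. Then $\theta$ and $\hat\theta_n$ both lie in $S_\nu$, and both have $\Gamma_n\le\nu$. For this pair, (6) and the Hölder condition give
$$a\le C\nu n^{-1/2},\qquad b\le\min\{\nu a^h,\;C\nu mn^{-3/2}\}.$$
As $1/n\le\min\{n^{-h},m^2/n^3\}$, the squared error is at most $C\nu^4\min\{n^{-h},m^2/n^3\}$. Moreover, $\mathbb E_\theta\nu^4\le C\ell^4$.

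Once $k_n\ge\ell$, the event $\nu>k_n$ has probability at most $4/n$, and the error on it is bounded. The finitely many smaller $n$ are absorbed in a constant depending on $\ell$. This proves (3). ∎

Zhang et al. (2022a) condition on $D_t=n$ and use the coordinates $\alpha'=\alpha-\beta$ and $\beta'=\beta/(\alpha-\beta)$. The necessity part of Theorem 1 covers their formulation whenever $0<x_-\le x(r_t)\le x_+$ with bounds independent of $m$.

To see this, suppose their bound holds at some $\theta$ with $\alpha\ne\beta$, with any estimator in place of maximum likelihood. Transform the estimate back and project it onto $\Theta$. The inverse transformation is polynomial and $\Theta$ is bounded, so this changes only the constant. On $\{D_t=n\}$, the result is a function $H(t)$ of $t$ and the data up to $t_n$. The compensation formula gives
$$\mathbb E_\theta|H(t_{n+1})-\theta|^2\le x_+\xi(n)\frac{C_\theta}{n+1}\int_0^\infty\mathbb P_\theta(D_t=n)\,dt\le\frac{x_+}{x_-}\frac{C_\theta}{n+1}.$$
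Since $H(t_{n+1})$ is an estimator based on $n+1$ adoptions, their bound can hold only on a $1$-thin subset of $\Theta$. In particular, it fails at almost every parameter.

The gap in their proof is that it varies one coordinate while holding the other at its true value. This controls the diagonal of the Fisher information, which has order $n$. The determinant, however, has order only $n^4/m^2$.

## 4 Pricing

Agrawal et al. (2021) prove regret $\tilde O(m^{2/3})$ for the response $x(r)=e^{-r}$. They also prove a worst-case bound $\Omega(m^{2/3})$ for policies that obey a price cap and keep prices fixed between adoptions. On this basis they question the logarithmic regret reported in a preprint of Zhang et al. (2022b). We ask on which sets of parameters the exponent $2/3$ can be lowered, and at what cost.

From now on, $x(r)=e^{-r}$, prices are real, and the horizon $T$ is fixed. The regret $R_m(\theta)$ of a policy is the optimal expected revenue on $[0,T]$ when $\theta$ is known, minus the policy's expected revenue.

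We first solve the problem with $\theta$ known. The formula extends that of Gallego and van Ryzin (1994) for constant $\xi$. Its divergence form is an instance of a standard identity in linearly solvable control (Todorov, 2009).

With $j$ adoptions made and time $s$ remaining, define
$$w_k=\frac{(s/e)^k}{k!}\prod_{i=j}^{j+k-1}\xi(i)\quad(0\le k\le m-j),\qquad V(j,s)=\ln\sum_kw_k.$$
Let $K=K_{j,s}$ have probabilities proportional to $w_k$, and let $\mu=\mu(j,s)$ be its mean. For $j<m$, put $r^*_\theta(j,s)=1+V(j,s)-V(j+1,s)$. Termwise differentiation gives
$$\partial_sV(j,s)=\xi(j)e^{-r^*_\theta(j,s)}=\mu(j,s)/s.\tag{8}$$

Let $\mathbb Q_\theta$ be the law of $K_{0,T}$ adoption times placed independently and uniformly in $[0,T]$, independently of $U$. Write $\varphi(y)=y-1-\ln y$.

**Lemma 1.** *For every policy, with $\mathbb P_\theta$ restricted to the seed and the history on $[0,T]$,*
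$$R_m(\theta)=\mathbb E_\theta\int_0^T\lambda_t\,\varphi\big(e^{r_t-r^*_\theta(D_{t-},T-t)}\big)\,dt=\mathrm{KL}(\mathbb P_\theta\|\mathbb Q_\theta).$$
*The integrand is taken to be zero once all customers have adopted.*

*Proof.* The expected revenue is $\mathbb E_\theta\int_0^T\lambda_tr_t\,dt$. Apply Dynkin's formula to $V(D_t,T-t)$ and use (8). This shows that $V(0,T)$ minus the expected revenue equals
$$\mathbb E_\theta\int_0^T\{\xi e^{-r^*}-\lambda_t(r_t-r^*+1)\}\,dt,$$
which is the stated integral. It is nonnegative and vanishes for the policy $r^*$. So $V(0,T)$ is the optimal revenue, and the first equality follows.

Let $N=D_T$. Given $U$, the ordered adoption times have density $\prod_{i\le N}\lambda_{t_i}\exp(-\int_0^T\lambda_t\,dt)$ under $\mathbb P_\theta$. Under $\mathbb Q_\theta$, their density is $e^{-N-V(0,T)}\prod_{i<N}\xi(i)$. The logarithm of the ratio is
$$V(0,T)-\sum_{i\le N}r_{t_i}+N-\int_0^T\lambda_t\,dt.$$
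The last two terms cancel in expectation. ∎

Let $X(\theta)\in(0,1)$ be the positive root of
$$F(y)=(T/e)(1-y)(\alpha+\beta y)-y.$$
This is the optimal final market share in the deterministic model (Agrawal et al., 2021). Concavity gives $|F(y)|\ge F(0)|y-X|$ on $[0,1]$. By the implicit function theorem, $X$ is smooth and $\partial_\beta X>0$. Hence
$$|X(\theta)-X(\tilde\theta)|\ge cb-Ca.\tag{9}$$

**Lemma 2.** *For all $0\le j<m$ and $s>0$:*

*(i) $\operatorname{Var}K\le C\mu$;*

*(ii) $|r^*_\theta(j,s)-r^*_{\tilde\theta}(j,s)|\le C|\theta-\tilde\theta|$;*

*(iii) if $s\le T$, then $|\mu/m-X(\theta)|\le C\{(j+1)/m+T-s\}$.*

*Proof.* (i) If $m<2\beta_+/\alpha_-$, use $\operatorname{Var}K\le m\mu$. Otherwise put
$$M=m-j,\qquad v(k)=\frac se\Big(\alpha+\beta\frac{j+k-1}m\Big),\qquad f(k)=\frac k{v(k)}.$$
Then $0<v(0)\le v(M)\le Cv(0)$. The recursion $f(k)w_k=(M-k+1)w_{k-1}$ gives
$$\mathbb Ef(K)=M-\mu,\qquad\operatorname{Cov}(f(K),K)=\mathbb E[(M-K)(K+1-\mu)]=M-\mu-\operatorname{Var}K.$$
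The covariance is thus at most $\mathbb Ef(K)\le\mu/v(0)$. On the other hand,
$$f(k+1)-f(k)=\frac{v(0)}{v(k)v(k+1)}\ge\frac{v(0)}{v(M)^2}\qquad(0\le k<M),$$
so the covariance is at least $v(0)v(M)^{-2}\operatorname{Var}K$. Comparing the two bounds proves (i).

(ii) Let $\partial$ denote differentiation in $\alpha$ or $\beta$. For $i<m$ we have $0\le\partial\ln\xi(i)\le1/\alpha_-$, so $k\mapsto\partial\ln w_k$ is $(1/\alpha_-)$-Lipschitz. Consequently
$$|\partial\mu|=|\operatorname{Cov}(K,\partial\ln w_K)|\le\operatorname{Var}K/\alpha_-\le C\mu.$$
By (8), $r^*=\ln(s\xi(j)/\mu)$, and hence $|\partial r^*|\le C$.

(iii) Summing $kw_k=(s/e)\xi(j+k-1)w_{k-1}$ over $k$ gives
$$\mu=\frac se\,\mathbb E\xi(j+K)=\frac se\Big\{\xi(j+\mu)-\frac\beta m\operatorname{Var}K\Big\}.\tag{10}$$
Dividing by $m$ and using (i), we get $|F(\mu/m)|\le C\{(j+1)/m+T-s\}$. The lower bound on $|F|$ completes the proof. ∎

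Given a $\Theta$-valued estimator, its *plug-in policy* posts $r^*_{\hat\theta_n}(n,T-t)$ while $D_{t-}=n$, and any fixed price after $T$. The integral of $\lambda_t$ over the stay in state $n$ is at most $\xi(n)Y_n$. This is a standard exponential variable independent of $\hat\theta_n$. By Lemmas 1 and 2(ii),
$$\text{state }n\text{ contributes at most }C\,\mathbb E_\theta|\hat\theta_n-\theta|^2\text{ to }R_m(\theta).\tag{11}$$

For lower bounds, we measure the cost of making the first $n$ sales at the wrong speed.

**Lemma 3.** *There is $c_0>0$ with the following property. Let $1\le n\le c_0m$, let $y\in X(\Theta)$ differ from $X(\theta)$, and set $\tau=nT/(my)$. Put $A=\{t_n\le\tau\}$ if $y>X(\theta)$, and $A=\{t_n>\tau\}$ otherwise. Every policy satisfies*
$$R_m(\theta)+C\ge(1-Cn/m)\,n\,\varphi(X(\theta)/y)\,\mathbb P_\theta(A),$$
*and $1-Cn/m\ge1/2$.*

*Proof.* For small $c_0$ we have $\tau\le T$. Write $X=X(\theta)$ and set
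$$z=\ln(y/X),\qquad\zeta=\frac\tau T(e^z-1)=\frac nm\Big(\frac1X-\frac1y\Big).$$
Under $\mathbb Q_\theta$, the count $D_\tau$ is binomial given $K_{0,T}$. Therefore $\mathbb E_{\mathbb Q_\theta}e^{zD_\tau}\le\mathbb Ee^{\zeta K_{0,T}}$.

Exponential tilting of $K_{0,T}$ only changes the horizon. By Lemma 2(i), its cumulant generating function has second derivative at most $Cm$ everywhere. Its mean is $mX+O(1)$ by Lemma 2(iii). Chernoff's bound now gives
$$\ln\mathbb Q_\theta(A)\le-zn+\zeta mX+C+Cm\zeta^2\le C-(1-Cn/m)\,n\,\varphi(X/y).$$
Here we used $-zn+\zeta mX=-n\varphi(X/y)$ and $(1/X-1/y)^2\le C\varphi(X/y)$.

Finally, Lemma 1 and the data processing inequality give
$$R_m(\theta)\ge\mathbb P_\theta(A)\ln(1/\mathbb Q_\theta(A))-\ln2.$$
Decreasing $c_0$ ensures that $Cn/m\le1/2$. ∎

**Theorem 2.** *Let $0<\rho<2/3$, $h=(2-3\rho)/(2-\rho)$ and $S\subset\Theta$. In the model of this section, there is a policy with $R_m(\theta)=O(m^\rho)$ for every $\theta\in S$ if and only if $S$ is $h$-thin. If $S$ is $1$-thin, there is a policy with $R_m(\theta)=O(\ln m)$ for every $\theta\in S$. The implied constants may depend on $\theta$.*

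*Proof. Sufficiency.* Use the plug-in policy of the estimator in Theorem 1. By (3) and (11),
$$R_m(\theta)\le C+C_\theta\sum_{n=1}^m\min\{n^{-h},m^2/n^3\}.$$
For $h<1$, splitting the sum at $n=m^{2/(3-h)}$ gives $O(m^{2(1-h)/(3-h)})=O(m^\rho)$. For $h=1$, the sum is $O(\ln m)$.

*Necessity.* We claim that, for every policy and every pair with $b>0$,
$$R_m(\theta)+R_m(\tilde\theta)+C\ge c\,b^2\min\{a^{-2},(m/b)^{2/3},m\}.\tag{12}$$
If $b\le Ca$, the right side is bounded and the claim is immediate. Otherwise (9) gives $|X(\theta)-X(\tilde\theta)|\ge cb$. Let $n$ be the integer part of $c_0$ times the minimum in (12). If $n=0$, the right side is again bounded.

If $n\ge1$, apply Lemma 3 to both parameters, with $y$ the midpoint of $X(\theta)$ and $X(\tilde\theta)$. Both values of $\varphi$ are at least $cb^2$. The two events are complementary, so by (1) their probabilities sum to at least $c$. Adding the two bounds proves (12).

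Let $S_k=\{\theta\in S:R_m(\theta)\le km^\rho\text{ for all }m\}$. These sets increase to $S$. Take two points of $S_k$ with $b>0$. If $a=0$, then (12) fails for large $m$, so $a>0$. If $b<a$, then $b\le Ca^h$.

If $b\ge a$, choose $m=\lceil b/a^3\rceil\le Cb/a^3$. The minimum in (12) is then $a^{-2}$, and so
$$b^2/a^2\le Ck\,(b/a^3)^\rho.$$
This rearranges to $b\le(Ck)^{1/(2-\rho)}a^h$. ∎

Thus a set admits estimation error $O(n^{-h})$ exactly when it admits regret $O(m^\rho)$. Its largest possible dimension is $2-h=(2+\rho)/(2-\rho)$.

Our last result determines what low regret on a graph costs elsewhere. Logarithmic penalties for superefficiency are familiar from Brown and Low (1996). The lower bound uses the change of measure argument of Lai and Robbins (1985).

**Theorem 3.** *Let $0\le\rho<2/3$ and $h=(2-3\rho)/(2-\rho)$. Let $G$ be the graph of an $h$-Hölder function $g:[\alpha_-,\alpha_+]\to[\beta_-,\beta_+]$. For $\theta\in\Theta\setminus G$ with $\alpha_-<\alpha<\alpha_+$, define*
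$$\kappa(\theta)=2\,\varphi\!\left(\frac{X(\alpha,\beta)}{X(\alpha,g(\alpha))}\right)\left(\frac{(2-3\rho)\,\alpha^2}{(\beta-g(\alpha))^2}\right)^{1/3}>0.$$

*(a) In the model of this section, every policy with $\sup_GR_m\le m^{\rho+o(1)}$ satisfies, at every such $\theta$,*
$$\liminf_{m\to\infty}\frac{R_m(\theta)}{(m^2\ln m)^{1/3}}\ge\kappa(\theta).$$

*(b) There is a policy for which this ratio converges to $\kappa(\theta)$ at every such $\theta$. It has $\sup_GR_m=O(m^\rho)$ if $\rho>0$, and $\sup_GR_m=O(\ln m)$ if $\rho=0$.*

*Proof.* Constants may now depend on $g$ and $\rho$. Write
$$\varepsilon=\tfrac23-\rho,\qquad\theta^\circ=(\alpha,g(\alpha)),\qquad B=\beta-g(\alpha).$$
For $\theta\notin G$, put
$$\varphi^\circ=\varphi\big(X(\theta)/X(\theta^\circ)\big),\qquad n_*=(24\varepsilon\alpha^2m^2\ln m/B^2)^{1/3}.$$
Then $\kappa(\theta)(m^2\ln m)^{1/3}=\varphi^\circ n_*$. Fix $\eta\in(0,1)$.

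*(a)* Let $n=\lfloor(1-\eta)n_*\rfloor$ and $\alpha_m=\alpha+Bn/(2m)$. For large $m$, the point $\theta_m=(\alpha_m,g(\alpha_m))$ lies on $G$, and $\theta_m\to\theta^\circ$.

Fix $y$ strictly between $X(\theta^\circ)$ and $X(\theta)$, and let $A$ be the event of Lemma 3 for $\theta$. For large $m$, the corresponding event for $\theta_m$ is $A^c$. Lemma 3 and the assumed regret bound give
$$\mathbb P_{\theta_m}(A^c)\le m^{-\varepsilon+o(1)}.$$

Write the rate of $Z_j$ under $\theta_m$ as $(1+\delta_j)q_j$. Uniformly for $j<n$,
$$\delta_j=\frac{B(n/2-j)}{\alpha m}+o(n/m),\qquad\text{so}\qquad\sum_{j<n}\delta_j^2\sim\frac{B^2n^3}{12\alpha^2m^2}\sim2(1-\eta)^3\varepsilon\ln m.$$
The log-likelihood ratio of $\theta$ to $\theta_m$ for the first $n$ adoptions is
$$\Lambda=\sum_{j<n}\{\delta_jq_jZ_j-\ln(1+\delta_j)\}.$$
Under $\theta$, its mean is asymptotic to $(1-\eta)^3\varepsilon\ln m$ and its variance is $O(\ln m)$. By Chebyshev's inequality,
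$$\mathbb P_\theta(A^c)\le m^{(1-\eta)\varepsilon}\,\mathbb P_{\theta_m}(A^c)+\mathbb P_\theta\big(\Lambda>(1-\eta)\varepsilon\ln m\big)\longrightarrow0.$$
Lemma 3 now gives $R_m(\theta)\ge(1-o(1))\,n\,\varphi(X(\theta)/y)$. Letting $y\to X(\theta^\circ)$ and $\eta\to0$ proves (a).

*(b)* The policy trusts the graph unless the trend in the $Z_j$ contradicts it. Set
$$n_0=m^{2/3},\qquad n_1=m^{2/3}\ln m,\qquad z_m=\sqrt{2\varepsilon\ln m}.$$
Let $\gamma_n=(\bar\alpha_n,g(\bar\alpha_n))$. By (7), for every $\theta\in\Theta$ and $n\ge1$,
$$\mathbb E_\theta|\gamma_n-\theta^\circ|^2\le Cn^{-h}.\tag{13}$$

Define $\sigma_n^2=n(n^2-1)/12$ and $d_j=(j-(n-1)/2)/\sigma_n$ for $0\le j<n$. These weights satisfy
$$\sum_jd_j=0,\qquad\sum_jd_j^2=1,\qquad\sum_jjd_j=\sigma_n,\qquad|d_j|\le2/\sqrt n.$$
The test statistic is
$$J_n=\bar\alpha_n\sum_{j<n}d_jZ_j+\frac{g(\bar\alpha_n)\,\sigma_n}{m\bar\alpha_n}.$$
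Use the plug-in policy with the following estimate in state $n$:

- For $n<n_0$, use $\gamma_n$.
- For $n_0\le n\le n_1$, use $\gamma_n$ if $|J_n|\le z_m+2$, and $\bar\theta_n$ otherwise.
- For $n>n_1$, use the estimator of Theorem 1 for $S=G$.

Only large $m$ matter. Let $W_n=\alpha\sum_{j<n}d_j(Z_j-\mathbb E_\theta Z_j)$. By (2),
$$\mathbb P_\theta(|W_n|>z)\le2\exp\{-z^2/(2+4z/\sqrt n)\}.\tag{14}$$
Expanding $1/q_j$ gives
$$\sum_jd_j\,\mathbb E_\theta Z_j=-\frac{\beta\sigma_n}{\alpha^2m}+O(n^{5/2}/m^2).$$
For $n_0\le n\le n_1$, we have $\sigma_n/m\le(\ln m)^{3/2}$. By (5) and (6), we also have $|\bar\alpha_n-\alpha|\le m^{-1/4}$ outside an event of probability at most $4e^{-cm^{1/6}}$. These exceptional events contribute $o(1)$ to the regret in total. Outside them,
$$J_n=(1+O(m^{-1/4}))\,W_n-\frac{B\sigma_n}{\alpha m}+o(1),\tag{15}$$
uniformly in $\theta$ and $n_0\le n\le n_1$.

*Regret on $G$.* Here $B=0$. By (14) and (15), the policy uses $\bar\theta_n$ in a given state with probability at most
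$$Ce^{-(z_m+1)^2/2}\le Cm^{-\varepsilon}e^{-z_m}.$$
These uses cost at most $Cn_1m^{-\varepsilon}e^{-z_m}=o(m^\rho)$ in total.

The remaining cost is bounded through (11), using (13) for $n\le n_1$ and (3) for $n>n_1$. Since $n_1\le m^{2/(3-h)}$ for large $m$, we obtain the same sum as in Theorem 2. Its constant is uniform on $G$, because $G$ can be taken as a single $S_k$.

*Regret off $G$.* By (4), (7) and (11), the uses of $\bar\theta_n$ and the states $n>n_1$ together cost $O(m^{2/3})=o(n_*)$. It remains to bound the cost of using $\gamma_n$.

If $(1+\eta)n_*<n\le n_1$, then $|B|\sigma_n/(\alpha m)\ge(1+\eta)z_m$ for large $m$. By (15), using $\gamma_n$ then requires $|W_n|\ge\eta z_m/2$. By (14), this has probability at most a fixed negative power of $m$. These states therefore cost $o(n_*)$. So do the states $n<\ln m$.

Finally, consider $\ln m\le n\le(1+\eta)n_*$. By (8) and Lemma 2(iii), uniformly over $\theta\in\Theta$,
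$$r^*_\theta(j,T-t)\longrightarrow\ln\big(T\alpha/X(\theta)\big)\qquad\text{as }(j+1)/m+t\to0.\tag{16}$$
Hence there is a fixed $\tau_0>0$ such that, for large $m$, posted prices are at most $C$ while $t\le\tau_0$ and $D_{t-}\le n_1$. It follows that
$$\min\{t_{n+1},\tau_0\}\le C\sum_{j\le n}Y_j,$$
and the right side has mean $O(n_1/m)$. So $t_{n+1}\to0$ in probability. Also, $\gamma_n\to\theta^\circ$ in probability by (13). Both limits are uniform over this range of $n$.

By (16) and Lemma 2(ii), the supremum of $\varphi(e^{r^*_{\gamma_n}-r^*_\theta})$ over the stay in state $n$ is bounded and converges in probability to $\varphi^\circ$. The integral of $\lambda_t$ over that stay is at most a standard exponential variable. By Lemma 1 and the Cauchy–Schwarz inequality, using $\gamma_n$ costs at most $\varphi^\circ+o(1)$ in each such state.

Therefore $R_m(\theta)\le(1+\eta+o(1))\,\varphi^\circ n_*$. The policy does not depend on $\eta$, so letting $\eta\to0$ and applying (a) completes the proof. ∎

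When $\alpha_-\ge\beta_+$, the function $\xi$ is nonincreasing, and (8) and (10) give $r^*\ge1$. In that case Theorems 2 and 3 also hold with prices restricted to be nonnegative.

For logarithmic regret, Theorem 2 determines the largest dimension but does not give an exact description. Every $1$-thin set admits regret $O(\ln m)$. Every set that admits it is $h$-thin for all $h<1$, and so has dimension at most one.

## References

Agrawal, S., Yin, S. and Zeevi, A. (2021). Dynamic pricing and learning under the Bass model. arXiv:2103.05199.

Baek, J., Farias, V. F., Georgescu, A., Levi, R., Peng, T., Sinha, D., Wilde, J. and Zheng, A. (2021). The limits to learning a diffusion model. arXiv:2006.06373.

Bass, F. M. (1969). A new product growth for model consumer durables. *Management Science* 15, 215–227.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.

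Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* 40, 999–1020.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 277–330.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35, 454–466.

Shen, W. (2018). Hausdorff dimension of the graphs of the classical Weierstrass functions. *Mathematische Zeitschrift* 289, 223–266.

Todorov, E. (2009). Efficient computation of optimal actions. *Proceedings of the National Academy of Sciences* 106, 11478–11483.

Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statistical Science* 24, 73–86.

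Zhang, M., Ahn, H.-S. and Uichanco, J. (2022a). A note on estimating Bass model parameters. arXiv preprint.

Zhang, M., Ahn, H.-S. and Uichanco, J. (2022b). Data-driven pricing for a new product. *Operations Research* 70, 847–866.
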